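# Chain-of-Thought Takes a Shortcut Through the Tree: The Step Complexity of the Strahler Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Chakrabarty and Das compute the Strahler number of an $n$-vertex tree in $2n-1$ chain-of-thought (CoT) steps, using a unique hard-attention decoder with four layers, two heads and bilinear maps. We show that one layer and one head, with an ordinary ReLU block and dimension $O(n)$, need only $n/2+O(\log n)$ steps. No one-layer, one-head decoder of any size can go below $n/2-5$. We then measure what further layers and heads provide. With $L$ layers and $H$ heads, the optimal step count on trees is $\Theta(\lceil n/H^L\rceil)$ for each fixed $L$. On Dyck words of length $n$ it is $\lceil n/(H+L)^{(1+o(1))L}\rceil$ as $H+L\to\infty$, uniformly in $n$. Thus depth shortens the chain superexponentially, and with a fixed number of heads, $(1+o(1))\log n/\log\log n$ layers are necessary and sufficient to answer in one step.

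## 1 Introduction

Intermediate generation lets a Transformer solve problems that are out of reach of one forward pass (Merrill and Sabharwal, 2024). Once a problem is known to be solvable this way, the next question is how many steps it needs. For one hard-attention layer, the answer is a decision-tree rank (Barceló et al., 2025). For several layers, linear lower bounds are known when the architecture is fixed (Amiri Bavandpour et al., 2025), but they do not determine how steps trade against layers and heads.

Branching complexity is a natural test case. The Strahler number has a short recursive definition, yet computing it is $\mathsf{NC}^1$-complete for terms and logspace-complete for pointer structures (Ganardi and Lohrey, 2026). Dutta et al. (2026) give explicit decoders for this number and for the width of a tree, on both adjacency rows and Dyck words. They leave the optimality of their constructions open.

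Their decoders follow a traversal, one move per step. Ours reads only the tokens that matter and then evaluates the tree in parallel. This lowers the depth and the step count of all four constructions. In the table, $n$ is the number of vertices or the length of the word.

| Input, measure | Dutta et al.: layers, heads, steps | Theorem 4: layers, heads, steps |
|---|---|---|
| Tree, Strahler number | $4,\ 2,\ 2n-1$ | $1,\ 1,\ n/2+O(\log n)$ |
| Tree, width | $3,\ 1,\ n-1$ | $1,\ 1,\ 2n/3+O(\log n)$ |
| Dyck word, Strahler number | $4,\ 1,\ n$ | $1,\ 1,\ n/2+O(\log n)$ |
| Dyck word, width | $2,\ 1,\ n$ | $1,\ 1,\ n/2+O(\log n)$ |

Our **contributions** are as follows.

- We give the one-layer decoders in the table. They have dimension $O(n)$ and hidden width $O(n^2)$, and use no bilinear maps. The constant $1/2$ in the first row is optimal for one layer and one head (Theorems 4 and 5).
- We prove that $L$ layers and $H$ heads need $n/(C(H+L\log 2L))^L$ steps on either representation, whatever the dimension and precision (Theorem 6).
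- We match this bound on Dyck words, up to a factor polylogarithmic in $L$ in the base. On trees we match it up to a constant for each fixed $L$ (Theorem 7 and Corollary 8).

**Organization.** Section 2 collects the combinatorial tools, and Section 3 fixes the model. Section 4 states the results with proof sketches, and Section 5 concludes. The appendices contain complete proofs.

**Related Works.** The closest construction is that of Dutta et al. (2026). The closest lower bounds use restrictions (Hahn, 2020; Amiri Bavandpour et al., 2025; Ding, 2026). The threshold $\log n/\log\log n$ is familiar from parallel computation (Beame and Håstad, 1989). Appendix A compares these works with ours and identifies the techniques we borrow.

## 2 Branching Complexity, Trees and Paths

Logarithms have base two. The *width* $\mathsf{wd}(G)$ of a rooted tree $G$ is the largest number of vertices at one depth. A leaf has *Strahler number* $0$. If the largest value among the children of $v$ is $M$, then $\mathsf{st}(v)=M+1$ when at least two children attain it, and $\mathsf{st}(v)=M$ otherwise. The value at the root is $\mathsf{st}(G)$. Each vertex counts as its own descendant.

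**Observation 1.** We have $\mathsf{st}(v)\ge k+1$ if and only if some descendant of $v$ has two children of value at least $k$. One direction holds because values never decrease towards the root. For the other, take a lowest descendant of value at least $k+1$. It follows that an $n$-vertex tree has value at most $\log n$, and that adding leaves never lowers a value.

A Dyck word $w\in\{\mathtt U,\mathtt D\}^n$ describes an ordered tree $\psi(w)$: the letter $\mathtt U$ enters a new child and $\mathtt D$ returns to the parent. Let $s=(s_0,\dots,s_n)$ be the sequence of depths visited, also called *heights*.

For an integer sequence $a$, let $\bar a$ be obtained by shrinking each maximal run of equal entries to one entry. A *valley* is a run with a larger neighbor on each side. Let $\nu(a)$ list the heights of the valleys in order, so $|\nu(a)|\le |a|/2$.

The next lemma is a form of the correspondence between Horton pruning and local minima (Zaliapin and Kovchegov, 2012). We include a proof that allows ties.

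**Lemma 1.** *The number $\mathsf{st}(\psi(w))$ is the largest $k$ for which $\nu^k(s)$ is nonempty.*

The *border* $\partial a$ is $\bar a$ if $|\bar a|\le3$. Otherwise it consists of the first two entries of $\bar a$ followed by the last two.

**Lemma 2.** *Let $a=m_0a_1m_1\cdots a_rm_r$ with $\sum_i|m_i|\le4r$. Then*
$$\nu(a)=m'_0\,\nu(a_1)\,m'_1\cdots\nu(a_r)\,m'_r,\qquad \sum_i|m'_i|\le4r.$$
*Both $\partial a$ and the sequences $m'_i$ are obtained by selecting entries of the $m_i$ and $\partial a_i$, using only comparisons between those entries.*

We call $(m_0,\dots,m_r)$ a *seam*. Starting from the empty seam and iterating the lemma gives one seam for each *order* $k$, that is, for each power $\nu^k$. Hence the *summary* $(\partial\nu^k(a))_{k\ge0}$ of a concatenation is determined by the summaries of its parts. A summary has only $O(\log|a|)$ entries.

## 3 Transformer Decoder and CoT

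**Standard decoders.** We use the model of Dutta et al. (2026) without its additional bilinear maps. A layer changes the state $z_i$ at position $i$ to
$$W_2\,\mathrm{ReLU}\Big(W_1\big(z_i+\textstyle\sum_{h=1}^H O_hz_{j_h}\big)\Big),$$
where $j_h$ is the leftmost $j\le i$ maximizing $\langle K_hz_j,Q_hz_i\rangle$. The matrix $O_h$ combines the value and output projections. The *dimension* is the length of $z_i$, and the *hidden width* is the number of rows of $W_1$.

The input tokens are followed by a start vector $y_0$. The last-layer state at $y_t$ is appended as $y_{t+1}$. The answer after $T$ steps is a designated coordinate of $y_T$. Parameters may depend on $n$.

**Inputs.** A tree on $[n]$ with symmetric adjacency matrix $A$ is given by tokens $x_v=[e_v\,\|\,A_{v,:}\,\|\,0]$. Its root is specified in $y_0$. A Dyck word is given by tokens $x_\tau=[e_\tau\,\|\,\mathbf 1[w_\tau=\mathtt U]\,\|\,0]$.

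**Definition (Step complexity).** Let $T^{\rm tree}_{L,H}(n)$ be the least $T\ge1$ such that some standard decoder with $L$ layers and $H$ heads computes $\mathsf{st}$ in $T$ steps on all $n$-vertex trees. For even $n$, define $T^{\rm path}_{L,H}(n)$ in the same way for Dyck words. As in Barceló et al. (2025), this definition does not restrict the dimension.

**General decoders.** In a general decoder, each score is an arbitrary function of $(i,z_i,j,z_j)$. The new state is an arbitrary function of $i$, $z_i$ and the selected pairs $(j_h,z_{j_h})$. These functions are defined on invalid inputs as well. The model includes bilinear maps, normalization, positional encodings and deterministic discrete decoding. All our lower bounds hold for it.

**Lemma 3.** *A block $W_2\mathrm{ReLU}(W_1\,\cdot)$ can implement any function on a finite set of vectors on which some linear functional equals $1$. Consequently, for fixed $n$ and $T$, a general decoder whose first-layer scores depend only on positions has a standard equivalent with the same $L$ and $H$.*

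## 4 Main Results

### 4.1 Results on a Single Layer

**Theorem 4.** *Standard decoders with one layer, one head, dimension $O(n)$ and hidden width $O(n^2)$ compute:*

1. *the Strahler number of an $n$-vertex tree in $n/2+O(\log n)$ steps;*
2. *its width in $2n/3+O(\log n)$ steps;*
3. *both measures for a Dyck word of length $n$ in $n/2+O(\log n)$ steps.*

*All weights and activations are integers of $O(\log n)$ bits.*

*Proof Sketch.* Attention grows a known subtree by reading a row that reveals the most new vertices. With a suitable tie-breaking rule, the known subtree has the correct Strahler number as soon as no available row reveals two new vertices. The feed-forward block then evaluates it by pointer jumping and pruning (Appendix C). ∎

**Theorem 5.** *A general decoder with one layer and $H$ heads needs at least $(n-10)/(2H)$ steps to compute the Strahler number of $n$-vertex trees.*

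*Proof Sketch.* We use trees whose value depends on how two long paths pair four terminals. An adversary fixes the choice of a head by committing to at most two edges. Both pairings remain possible until almost all edges are committed (Appendix D.1). ∎

If rows list only children, the corresponding Strahler bounds are $n+O(\log n)$ and $(n-10)/H$; see the remark in Appendix D.1.

### 4.2 Trading Steps for Layers and Heads

**Theorem 6.** *There is an absolute constant $C$ such that, for all $n,L,H$, a general decoder computing the Strahler number on trees or on Dyck words needs*
$$T\ge \frac{n}{\big(C(H+L\log 2L)\big)^L}$$
*steps. The same bound holds for the width on trees.*

*Proof Sketch.* Random restrictions turn almost all input states into shallow decision trees, one layer at a time. We make the exceptional states constant by fixing a few more variables. The depth of the decision trees can then be independent of $n$. The remaining free variables are used to fix the generated tokens in order (Appendices D.2 and D.3). ∎

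**Theorem 7.** *For all $n,L,H$,*
$$T^{\rm tree}_{L,H}(n),\ T^{\rm path}_{L,H}(n)\le\left\lceil\frac{n}{H(H+1)^{L-1}}\right\rceil.$$
*There is an absolute constant $L_0$ such that, for all $L\ge L_0$ and all even $n$,*
$$T^{\rm path}_{L,1}(n)\le\left\lceil\frac{n}{(L/\log^8L)^L}\right\rceil.$$
*On Dyck words, both bounds hold with dimension and hidden width $n^{O(1)}$ if $O(\log n)$ further steps are allowed.*

*Proof Sketch.* The first bound comes from collecting consecutive tokens. For the second, we merge summaries in a hierarchy of fan-in about $L/\log^7L$. Input positions serve as guesses for the intermediate results of a merge, and one attention layer rejects all wrong guesses. Since a merge only selects entries, a guess can refer to them by short names. Heights and merges are computed in a pipeline, so each level costs $1+o(1)$ layers (Appendix E). ∎

**Corollary 8.**

1. *For $n\ge3$, $\;n/2-5\le T^{\rm tree}_{1,1}(n)\le n/2$.*
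2. *For each fixed $L$, both step complexities are $\Theta(\lceil n/H^L\rceil)$, uniformly in $n$ and $H$.*
3. *For each $\varepsilon>0$, once $H+L$ is large enough, every even $n$ satisfies*
$$\left\lceil \frac n{(H+L)^{(1+\varepsilon)L}}\right\rceil\le T^{\rm path}_{L,H}(n)\le\left\lceil \frac n{(H+L)^{(1-\varepsilon)L}}\right\rceil.$$
4. *For fixed $H$, the least $L$ with $T^{\rm path}_{L,H}(n)=1$ is $(1+o(1))\log n/\log\log n$.*

*Proof.* The lower bound in (1) is Theorem 5. For the upper bound, run the $\lfloor(n-1)/2\rfloor$ reading steps of Appendix C, and use Lemma 3 to output the answer in the last one.

Part (2) is immediate from Theorems 6 and 7. In (3), the base of the lower bound is at most $(H+L)^{1+o(1)}$. For the upper bound, use the first estimate of Theorem 7 when $H\ge L$ and the second when $L>H$. For (4), Theorem 6 forces $L\to\infty$, and (3) then gives $L\log L\sim\log n$. ∎

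## 5 Conclusion

One layer and one head suffice for both measures of branching complexity. For the Strahler number of a tree, their optimal step count is $n/2$ up to an additive constant. On Dyck words, each layer saves a factor of about $H+L$ on average, and no decoder saves substantially more. Whether depth has the same superexponential effect on adjacency rows remains open.

## Limitations

Our decoders compute the measures without emitting a traversal. Theorem 4 keeps the linear dimension of Dutta et al., but its hidden width is quadratic, whereas theirs is linear. The constant $L_0$ is very large. The step counts in Corollary 8 are attained with unrestricted size.

The lower bounds concern unique hard attention. On Dyck words they assume that a token reveals only its position and letter. The path Strahler decoder of Dutta et al. also receives the heights as input. Our upper bounds do not need them, and our lower bound does not cover that richer input.

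## Appendix A: Related Works

The Word RAM simulations of Li et al. (2026) run linear-time algorithms in $n\,\mathrm{polylog}\,n$ steps, at much smaller dimension than ours. Jerad et al. (2026) evaluate Boolean formulas with logarithmically many loops of a Transformer. The $\mathsf{NC}^1$ algorithm of Ganardi and Lohrey (2026), combined with standard depth reduction (Chandra et al., 1984), gives polynomial-size unbounded fan-in circuits of depth $O(\log n/\log\log n)$. Theorem 7 uses the same idea of trying all values of a few wires. It must, however, work with just $n$ causally ordered positions, and it attains the optimal leading constant in the depth.

For fixed $L$ and $H$, a linear lower bound already follows from the method of Amiri Bavandpour et al. (2025), once a sensitive function is embedded in the input. Baliga and Kim (2026) prove average-case linear bounds for multiplication at fixed depth. The content of Theorem 6 is its dependence on $L$ and $H$.

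Ding (2026) uses a switching lemma to turn top-$k$ attention layers into shallow decision trees, and our proof has the same outline. Lemma 11 is a variant of the lemma of Håstad (1986). It uses the encoding of Razborov (1995) in the probabilistic form of Kelley (2021), and treats several lists together in the spirit of Håstad (2014). Fixing a head's preferred input goes back to Hahn (2020), and our one-layer adversary follows the pattern of Barceló et al. (2025). Pointer jumping is due to Wyllie (1979).

## Appendix B: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $G_k$ be the subtree of vertices of value at least $k$. Label each gap between consecutive leaves of $G_k$ by their lowest common ancestor, and let $\lambda_k$ list the depths of these labels. Clearly $\nu(s)=\lambda_0$. We show that $\nu(\lambda_k)=\lambda_{k+1}$.

By Observation 1, the leaves of $G_{k+1}$ are the branching vertices of $G_k$ that have no branching proper descendant.

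Adjacent gaps share a leaf, so their labels are comparable. A run of $\lambda_k$ therefore has a single label $v$. The gaps between leaves below $v$ form an interval. Its entries are at least the depth of $v$, with equality exactly at label $v$, and the entries just outside it are smaller. So the run has no larger neighbor exactly when it fills this interval, that is, when $v$ is a leaf of $G_{k+1}$. Call such a run a peak.

There is exactly one valley between consecutive peaks, and there are no other valleys. Its height is the minimum entry between those peaks. This is the depth of the lowest common ancestor of the two corresponding leaves of $G_{k+1}$.

Thus $\nu^{k+1}(s)=\lambda_k$. This sequence is nonempty exactly when $G_k$ has at least two leaves, which means that $\mathsf{st}(\psi(w))\ge k+1$. ∎

**Proof of Lemma 2.** We may replace each $a_i$ by $\bar a_i$. An entry of $a_i$ that is neither first nor last is then a run of $a$ with both neighbors in $a_i$. The valleys among these entries form $\nu(a_i)$. Call all other runs of $a$ *outer*.

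Put $a^*=m_0\,\partial a_1\,m_1\cdots\partial a_r\,m_r$, so $|a^*|\le8r$. Each outer run survives in $a^*$ together with its neighboring entries. Comparisons in $a^*$ therefore identify the outer valleys, and there are at most $|a^*|/2\le4r$ of them.

Assign an outer valley to $m'_i$, where $i$ is the largest index such that $a_i$ is nonempty and starts strictly before the run. Use $i=0$ if there is none. The interior entries of $a_1,\dots,a_i$ precede the run, and those of the other parts follow it. This proves the displayed identity.

If every $\partial a_i$ has at most three entries, then $\bar a=\overline{a^*}$. Otherwise $|\bar a|\ge4$, and its first two and last two entries agree with those of $\overline{a^*}$. In either case we obtain $\partial a$. ∎

**Proof of Lemma 3.** Project the finite set injectively onto a line and interpolate the function piecewise linearly. The interpolant is a linear combination of ReLUs of affine functions. The given functional supplies their constant terms.

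For the second claim, only finitely many triples (layer, position, state) occur. Represent each one, apart from the input tokens, by its own basis vector. Every score on basis vectors is bilinear. The first-layer scores are bilinear too, because the one-hot position is a linear function of the token. Let the heads write to disjoint spare blocks. The input to the feed-forward block then determines the next triple, and the first claim applies. ∎

## Appendix C: The One-Layer Construction

### C.1 Which rows to read

Let $o$ be the root and $N[v]$ the closed neighborhood of $v$. If $R$ is the set of vertices read so far, put
$$X=\{o\}\cup\bigcup_{v\in R}N[v],\qquad P=X\setminus R.$$
A *candidate* is an unread vertex in $X$ or adjacent to $X$. Its *gain* is $|N[v]\setminus X|$. We always read a candidate of maximum gain, preferring members of $X$ in a tie. A candidate exists while $R\ne[n]$.

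**Lemma 9.** *The set $X$ is closed under taking parents. For unread $v$, the number $|N[v]\cap P|$ is $1$ if $v$ is a candidate and $0$ otherwise. After $\lfloor(n-1)/2\rfloor$ reads, $\mathsf{st}(G[X])=\mathsf{st}(G)$. After $\lfloor(2n-1)/3\rfloor$ reads, $X=[n]$.*

*Proof.* By induction, $X$ is closed under parents and every edge of $G[X]$ has a read endpoint. Hence $P$ is independent. A vertex outside $X$ has at most one neighbor in $X$, its parent, and that neighbor is unread. This proves the first two claims.

Consider the first moment at which all gains are at most one, and suppose that $t$ reads have occurred. Then $|X|\ge2t+1$, so $t\le\lfloor(n-1)/2\rfloor$. Every missing vertex is a leaf with its parent in $P$, and these parents are distinct.

We check from the bottom up that each $u\in X$ has the same value in $G[X]$ as in $G$. Only the case of a missing leaf child needs attention. If that leaf is the only child, both values are zero.

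Otherwise $u$ has a child $v\in X$. Since $u$ is unread, $v$ entered $X$ by being read while it was outside $X$. At that time $u$ was a candidate in $X$ with gain at least two. By the tie-breaking rule, $v$ had gain at least three. So $v$ has at least two children, and $\mathsf{st}(v)\ge1$. A further child of value zero does not affect $u$.

Later reads preserve the equality, by Observation 1.

Finally, let $\mu=n-|X|$ at the same moment. Exactly $\mu$ more reads complete the tree. Since $2t\le|X|-1$ and $t+\mu\le|X|$, we get $3(t+\mu)\le2|X|-1+2\mu=2n-1$. ∎

### C.2 Proof of Theorem 4

**Instructions.** A generated token holds a constant number of nonnegative integer arrays of length $O(n)$, and a one-hot clock with one coordinate per step. The clock is shifted at each step, and the sum of its coordinates supplies the constant $1$.

The two input blocks are zero in generated tokens. Keys and values use only those blocks. Generated tokens therefore have score zero, and the feed-forward block sees the selected input token beside the current arrays.

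If $\delta$ is an integer and $0\le x\le\Lambda$, then
$$x\,\mathbf 1[\delta\ge0]=\mathrm{ReLU}(x+\Lambda\delta)-\mathrm{ReLU}(\Lambda\delta).$$
An *instruction* updates the arrays by linear combinations of $O(n^2)$ such terms, where $x$ and $\delta$ are affine in the input of the block. This covers copying, conjunctions and disjunctions of bits, and terms $x\,\mathbf 1[\delta=0]$. A constant number of equalities between bounded integers can be combined into one by using large coefficients.

We use a constant number of distinct instructions on a fixed schedule. Each has its own hidden units. A large negative weight from the clock turns these units off at steps where the instruction is not scheduled. All quantities below are polynomially bounded, which gives the stated dimension, width and precision.

**Reading.** Store the indicator vectors of $X$ and $R$. With $\lambda=2n+2$, give $x_v$ the score
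$$\lambda\langle\mathbf 1_P,e_v+A_{v,:}\rangle+2\langle\mathbf 1-\mathbf 1_X,e_v+A_{v,:}\rangle+\langle\mathbf 1_X-\lambda(n+1)\mathbf 1_R,e_v\rangle.$$
This is an ordinary query–key product. Read vertices have negative score. By Lemma 9, unread noncandidates score less than $\lambda$, while a candidate scores $\lambda+2\,\mathrm{gain}(v)+\mathbf 1[v\in X]$. The head therefore follows the reading rule.

If it selects $v$, one instruction updates $R$ and $X$. The same instruction updates a parent array $p$, initially zero, by adding to $p[u]$ the quantity
$$\sum_{u'}u'\Big(\mathbf 1[u\notin X,\ v=u',\ A_{vu}=1]+\mathbf 1[u\notin X,\ v=u,\ u'\in X,\ A_{vu'}=1]\Big).$$
Each indicator is a conjunction of available bits. Thus $p$ describes the forest consisting of $G[X]$ and isolated vertices, with $p[u]=0$ at roots. We perform the number of reads given by Lemma 9.

**Evaluation.** Interpret an array entry at index $0$ as zero. Start with $q=p$, and repeat the simultaneous updates
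$$x[v]\leftarrow x[v]+\sum_{u:q[u]=v}x[u],\qquad q[v]\leftarrow q[q[v]].$$
They form one instruction, since $q[q[v]]=\sum_uq[u]\mathbf 1[q[v]=u]$. After $i$ rounds, $q$ points to the $2^i$-th ancestor, and $x[v]$ sums the initial values over descendants at distance less than $2^i$. So $\lceil\log n\rceil$ rounds give subtree sums. Using $x[v]\leftarrow x[v]+x[q[v]]$ instead gives sums along paths to the root.

First compute the subtree sizes. Then sum the numbers
$$1+\sum_{u<v,\ p[u]=p[v]}\mathrm{size}[u]$$
along paths to the root. This gives preorder numbers. The descendants of $v$ are the vertices $u$ with $\mathrm{pre}[v]\le\mathrm{pre}[u]<\mathrm{pre}[v]+\mathrm{size}[v]$, so any further array of subtree sums takes one instruction.

Start from the set of all vertices, which have value at least $0$. Given the set of vertices of value at least $k$, mark those with two children in it. By Observation 1, the vertices with a marked descendant are exactly those of value at least $k+1$. This takes $O(1)$ instructions. Repeat it $\lceil\log n\rceil$ times, and count the rounds that produce a nonempty set. The count is the Strahler number, which proves (1).

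For (2), $p$ describes the whole tree. Compute the depths, and then the number $c[v]$ of vertices at the depth of $v$. The width is
$$\max_vc[v]=\sum_{j=1}^n\mathbf 1\Big[\sum_v\mathbf 1[c[v]\ge j]\ge1\Big],$$
which takes two more instructions.

**Dyck words.** Use the score $\mathbf 1[w_\tau=\mathtt U]-2\langle\mathbf 1_R,e_\tau\rangle$. After $n/2$ steps, $R$ is the set of up-steps, and each height $s_\tau$ is affine in $\mathbf 1_R$.

For $\tau\in R$, let $c_\tau$ and $c'_\tau$ count the up-steps $\sigma\le\tau$ with $s_\sigma=s_\tau$ and $s_\sigma=s_\tau-1$, respectively. Set both to zero outside $R$. The width is $\max_\tau c_\tau$.

Name each nonroot vertex by its up-step, and name the root $n+1$. The parent of $\tau$ is the root if $s_\tau=1$. Otherwise it is the unique $\sigma\in R$ with $(s_\sigma,c_\sigma)=(s_\tau-1,c'_\tau)$. A constant number of instructions thus produces a parent array, with the down-steps as isolated vertices. Evaluating it proves (3). ∎

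## Appendix D: Lower Bounds

### D.1 Proof of Theorem 5

Assume $n\ge11$, since the claim is otherwise trivial. Fix a *frame* on seven vertices. It consists of the root $o$, a child $o'$ of $o$, a leaf child of $o'$, a vertex $a$ with two leaf children, and a vertex $b$.

Join $\{o,o'\}$ to $\{a,b\}$ by two disjoint paths whose interiors partition the other $n-7$ vertices. The resulting tree has Strahler number $2$ if $o$ is paired with $a$, and $1$ otherwise.

Call a set $F$ *admissible* if it consists of path edges of such a tree and omits at least one edge of each path. Let $\mathcal G(F)$ be the set of these trees that contain $F$ and have at least three edges outside $F$ on each path.

An admissible $F$ splits the path vertices into four segments that each end at one terminal, and $n-7-|F|$ segments with no terminal. Suppose $|F|\le n-11$. We can then put at least two of the latter segments on each path, in either pairing. So $\mathcal G(F)$ contains trees of both values.

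Start with $F=\varnothing$, and suppose that $y_0,\dots,y_t$ are constant on $\mathcal G(F)$. Each head at $y_t$ has a fixed ranking of (position, token) pairs. Take its best pair among those occurring on $\mathcal G(F)$, including the generated tokens.

If this pair is the row of a vertex, add its path edges to $F$. There are at most two, so the new set is admissible. The family only shrinks, and every remaining tree has this row. The head therefore selects the same pair throughout the new family. If the best pair is a generated token, no edges are needed.

Doing this for all heads makes $y_{t+1}$ constant at a cost of at most $2H$ edges. If $2HT\le n-11$, then $y_T$ is constant on a family containing both answers. Hence $2HT\ge n-10$. ∎

**Remark (Rows listing only children).** For such rows, orient the edges away from the root. Each row is fixed by at most one path edge, so the same proof gives $HT\ge n-10$. The score in Appendix C.2 now always selects a vertex of $P$, because no child of an unread vertex belongs to $X$. After $n$ reads the parent array is complete, so $n+O(\log n)$ steps suffice.

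### D.2 Restricting an attention layer

Suppose that the tokens depend on a Boolean string. A *restriction* fixes some of its variables and leaves the others *live*. It is *balanced* if it fixes equally many zeros and ones. Decision trees below must be correct on all assignments to the live variables.

Fix a layer and a position $i$. Suppose that every previous-layer state at positions $j\le i$ has a decision tree of depth at most $\omega$, where $\omega\ge1$. View each branch as a *term*, a conjunction of at most $\omega$ literals.

List $0$ consists of the branches for position $i$. For each such branch $\kappa$ and each head $h$, list $(\kappa,h)$ consists of the branches for all positions $j\le i$. Order it by decreasing score, breaking ties by increasing position. The new state at $i$ is determined by the satisfied branch $\kappa$ and the first satisfied term in each list $(\kappa,h)$.

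**Lemma 10.** *If at least $2(H+1)\omega$ variables are live, a balanced restriction fixing at most that many makes the new state constant.*

*Proof.* Process list $0$ and then the $H$ lists it determines. In each, satisfy the first term that is not yet falsified. This fixes at most $(H+1)\omega$ variables. Fix at most as many again to restore balance. ∎

**Lemma 11.** *Let $\theta\ge\max(H,\omega)$ be an integer. Suppose that $m$ variables are live, where $m$ and $m'$ are even and $8\theta\le m'\le m/(512\omega)$. Apply a uniformly random balanced restriction that leaves $m'$ of them live. With probability at least $1-2^{-\theta}$, the new state has a decision tree of depth at most $\theta$.*

*Proof.* Draw a uniformly random string $x$ of length $m$ and weight $m/2$. Form the live set $Z$ from $m'/2$ random ones and $m'/2$ random zeros of $x$. Let $\rho$ agree with $x$ outside $Z$, and put $p=m'/m$. Then $\rho$ has the required distribution, and two facts hold.

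- Given $x$, any fixed set of $\theta$ variables lies in $Z$ with probability at most $p^\theta$.
- Given $\rho$, any prescribed values of at most $2\theta$ variables in $Z$ agree with $x$ with probability at least $16^{-\theta}$. Indeed, $x|_Z$ is a uniform balanced string, so each successive value has conditional probability at least $(m'/2-2\theta)/m'\ge1/4$.

Build a decision tree under $\rho$ by processing list $0$ and then the $H$ lists it determines. In the current list, take the first unfalsified term and query all its unassigned variables. Move to the next list if the term is satisfied, and repeat otherwise. This tree determines the new state.

Call $\rho$ *bad* if the tree has a branch with at least $\theta$ queries, and fix one such branch. Let $C_1,\dots,C_k$ be the terms responsible for its first $\theta$ queries. Let $S_a$ be the set of variables of $C_a$ that are unassigned when that term is taken up. These sets are disjoint and have total size at most $\theta+\omega\le2\theta$. Given a bad $\rho$, with probability at least $16^{-\theta}$ the string $x$ satisfies the literals of $C_a$ on $S_a$ for every $a$.

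In that event, the first $\theta$ queried variables can be recovered from $x$ and a short advice string. For each query, the advice records:

- its list number in $\{0,\dots,H\}$;
- its place in the term;
- its answer on the chosen branch;
- whether it starts a new term.

The list numbers are nondecreasing. So there are at most $\binom{\theta+H}{\theta}(4\omega)^\theta\le(16\omega)^\theta$ advice strings.

To decode, suppose that $S_1,\dots,S_{a-1}$ have been recovered. Overwrite these variables in $x$ by the recorded answers. The resulting string extends the partial assignment at which $C_a$ was taken up, and it satisfies $C_a$. Hence $C_a$ is the first term in its list satisfied by this string. If the list number is positive, the same string identifies $\kappa$, and thus the list. The advice now identifies the queried variables of $C_a$.

For fixed $x$ and fixed advice, decoding yields at most one set of $\theta$ variables. A union bound gives
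$$16^{-\theta}\Pr[\rho\text{ is bad}]\le(16\omega)^\theta p^\theta.$$
Therefore $\Pr[\rho\text{ is bad}]\le(256\omega p)^\theta\le2^{-\theta}$. ∎

**Proposition 12.** *Let $N\ge n/20$ be even. Suppose that each of the $n$ input tokens depends on at most one bit of $\xi\in\{0,1\}^N$, and that $y_0$ is fixed. If $y_T$ distinguishes every string of weight $N/2$ from every string of weight $N/2+1$, then*
$$T\ge N/(4096\,\theta)^L,\qquad\theta=\max\{H,\lceil24L\log2L\rceil\}.$$

*Proof.* Put $D=2048\theta$. Then $D^L\le2^\theta$, because
$$L\log D=L\log(4096L)+L\log\frac{\theta}{2L}\le12L\log2L+\frac\theta2\le\theta.$$
Since $T\ge1$, we may assume $N\ge D^L$.

Put $\omega_0=1$ and $\omega_\ell=\theta$ for $\ell\ge1$. For $\ell=0,\dots,L-1$, we construct a balanced restriction with two properties. At least $\omega_\ell N/D^\ell$ variables are live, and all input states through layer $\ell$ have decision trees of depth at most $\omega_\ell$. The empty restriction works for $\ell=0$.

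Suppose that stage $\ell-1$ leaves $m$ live variables. Then
$$u:=\frac{m}{512\,\omega_{\ell-1}}\ge\frac{4\theta N}{D^\ell}\ge4\theta D.$$
The largest even integer $m'\le u$ satisfies $m'\ge2\theta N/D^\ell\ge8\theta$. By Lemma 11 and averaging, some balanced restriction leaves $m'$ live variables and at most $n2^{-\theta}$ input positions whose layer-$\ell$ state needs depth greater than $\theta$.

Apply Lemma 10 to each exceptional position. The total number of variables fixed is at most
$$4\theta^2n2^{-\theta}\le80\theta^2N/D^L\le\theta N/D^\ell.$$
At least $\theta N/D^\ell$ variables remain, which completes the induction.

Let $\omega=\omega_{L-1}$, and let $m\ge\omega N/D^{L-1}$ be the final number of live variables. Apply Lemma 10 to the $L$ states above $y_0$, then to those above $y_1$, and so on. Its hypothesis holds each time, since the generated states it needs have already been made constant. This makes $y_T$ constant after fixing at most $4\theta\omega LT$ variables.

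If $4\theta\omega LT+2\le m$, at least two variables remain live. The restriction is balanced, so it has completions of both weights $N/2$ and $N/2+1$. This is a contradiction. Hence $m<6\theta\omega LT$, and
$$T>\frac{N}{6\theta LD^{L-1}}\ge\frac N{(2D)^L}.\qquad∎$$

### D.3 Proof of Theorem 6

By enlarging $C$, we may assume $n\ge100$. It suffices to give encodings that satisfy Proposition 12.

**Trees.** Put $N=2\lfloor(n-8)/8\rfloor\ge n/20$. Use the frame of Appendix D.1, but give $a$ exactly $c=n-4N-5\ge3$ leaf children. Add vertices $u_{i,\epsilon}$ and $v_{i,\epsilon}$ for $i\in[N]$ and $\epsilon\in\{0,1\}$. Add the edges
$$u_{i,\epsilon}v_{i,\epsilon\oplus\xi_i},\quad v_{i,\epsilon}u_{i+1,\epsilon}\ (i<N),\quad ou_{1,0},\quad o'u_{1,1},\quad v_{N,0}a,\quad v_{N,1}b.$$
Each row depends on at most one bit.

If $\xi$ has even weight, then $o$ is paired with $a$, and $b$ has the same depth as the children of $a$. This gives $(\mathsf{st},\mathsf{wd})=(2,c+1)$. Odd weight gives $(\mathsf{st},\mathsf{wd})=(1,c)$.

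**Dyck words.** Put $N=2\lfloor(n-58)/12\rfloor\ge n/20$. Let $Y_k$ be the word that attaches a complete binary tree of height $k$ as a new child. Then $|Y_2|=14$ and $|Y_3|=30$.

Obtain $P(\xi)$ by replacing $1$ with $\mathtt{UU}$ and $0$ with $\mathtt{UD}$. Obtain $Q(\xi)$ by replacing $1$ with $\mathtt{DD}$ and $0$ with $\mathtt{UD}$. Consider
$$Y_3\,P(\xi)\,\mathtt D^N\,Y_2Y_2\,\mathtt U^N\,Q(\xi),$$
padded to length $n$ with copies of $\mathtt{UD}$. Each letter depends on at most one bit, and both relevant weights give Dyck words.

The two copies of $Y_2$ are attached at a vertex $v$ of depth $2|\xi|-N$. The branches traced below $v$ by $P(\xi)\mathtt D^N$ and $\mathtt U^NQ(\xi)$ are paths with leaves attached, so they have value at most one.

At weight $N/2$, the vertex $v$ is the root. It has exactly one child of value three, and its own value is three. At weight $N/2+1$, the vertex $v$ has depth two and value three. The root then has two children of value three, and its value is four. ∎

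## Appendix E: Proof of Theorem 7

We describe general decoders whose first-layer scores depend only on positions, and then apply Lemma 3. A state retains everything its position has learned.

For the first bound, after $\ell$ layers each input position can know the last $(H+1)^\ell$ tokens ending there. In layer $L$, each generated token reads $H$ new windows of length $(H+1)^{L-1}$. After the stated number of steps, it knows the whole input.

### E.1 Evaluating a network with one head

In one layer, a position can *fetch* the state of an earlier position whose index it knows. It can also *search* for an earlier position that passes a test, by scoring such positions $1$ and all others $0$. Any $m$ prescribed positions can *pool* their states in the last of them in $\lceil\log m\rceil$ layers.

Consider a fixed acyclic network in which each gate takes values in a fixed finite set. For each gate, reserve one *guess position* for every tuple of possible values of its inputs, and one *home position*. Place its guess positions after those of its inputs, and its home after its own guess positions.

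**Lemma 13.** *Suppose that every guess position knows the value its gate would take on its tuple. These values may depend on the input word. Then each home learns the value of its gate within $d$ layers, where $d$ is the number of gates on a longest path ending at that gate.*

*Proof.* A gate without inputs has one guess, which is marked correct. Suppose that the correct guesses of all inputs of a gate are marked. Each guess of this gate searches for a marked guess of an input whose value contradicts its tuple. It is correct exactly when the search fails. Thus the marks advance by one gate per layer. In one more layer, the home searches for the marked guess of its gate. ∎

### E.2 The construction

Let $L$ be large, and set
$$k_0=\lceil L/\log L\rceil,\qquad b=2^{k_0},\qquad r=\lfloor L/\log^7L\rfloor,\qquad\Delta=\lceil\log^2L\rceil.$$
Let $B=br^J$, where $J\le L$ will be chosen below. Then $\log B=O(L\log L)$. All implicit constants are independent of $n$ and $J$.

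For $0\le j\le J$, a *block of level $j$* is an integer interval $(ibr^j,(i+1)br^j]$ contained in $(0,n-b]$. A block of positive level has $r$ children. The *relative height* of $\tau$ in a block $(e',e]$ is $s_\tau-s_{e'}$.

In the first $k_0+1$ layers, each position learns its last $2b$ letters by doubling. Work for a block ending at $e$ is then done by positions in the *window* $(e,e+b]$. We check below that the windows have enough room.

**Heights.** Take the shortest initial sequence of primes whose product exceeds $2B$. Their number and sizes are $L^{O(1)}$. For each block and each prime, one gate computes the net height change of the block modulo that prime. At level zero this value is already known. At higher levels it is the sum of $r$ residues, so the gate needs $2^{O(r\log L)}$ guesses. By Lemma 13, all residues of level $j$ are available by layer $k_0+j+O(1)$.

Let $\tau$ lie in a block $I$ of level $j$. The prefix of $I$ through $\tau$ consists of at most $rj$ lower-level blocks and a prefix of a level-zero block. Position $\tau$ knows the height change along this last prefix. By the Chinese remainder theorem, the relative height of $\tau$ in $I$ is therefore determined by $L^{O(1)}$ states, whose addresses depend only on $I$ and $\tau$.

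This gives a *height lookup* in $O(\log L)$ layers. Each of $L^{O(1)}$ helper positions fetches $\tau$ from the place where it is stored, and then fetches one of these states. The helpers pool the results.

**The summary network.** Divide the orders $k\le\log B$ into batches $\beta\Delta\le k<(\beta+1)\Delta$, with $\beta\ge0$. There are $O(L/\log L)$ batches. Higher orders are empty for every block.

Let $s_I$ be the heights in a block $I$. The *cell* $(I,\beta)$ has $4\Delta$ gates for the entries of $\partial\nu^k(s_I)$ in its batch. If $I$ has positive level, the cell also has $4r$ gates for the seam of order $(\beta+1)\Delta$ between the children of $I$.

A gate is either blank or holds an index $\tau\in I$ and a tag in $\{0,\dots,r\}$. The index represents the entry $s_\tau$. For a seam entry, the tag says which $m_i$ contains it. Border entries have tag zero.

Level-zero gates are computed directly from the letters. At a positive level $j$, the inputs of a gate are the border gates of the children in batch $\beta$ and, if $\beta>0$, the seam gates of $(I,\beta-1)$. The fan-in is at most
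$$f=4r(\Delta+1)=O(L/\log^5L).$$
Apply Lemma 2 once for each order in the batch. It shows that a nonblank gate can copy its index from an input; we take the first input with the required height. This choice and the new tag depend only on which inputs are blank, their tags, and the order of their heights.

Give the cell *depth* $j+\beta$. Its inputs have depth one less.

**Epochs.** Epoch $i\ge1$ evaluates the cells of positive level whose depth lies in $((i-1)\Delta,i\Delta]$. Start the first epoch after layer $k_0+\Delta+O(1)$, and let each last at least $\Delta$ layers. The residues needed by an epoch are then available when it starts.

Trace the copying of an index backwards from a gate $g$ in the current epoch, until it reaches a previously evaluated gate. The wiring allows at most $f^\Delta$ such origins. Define the *name* of the value of $g$ to be its origin together with its tag, or blank. The name lies in a fixed set of size
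$$M\le(r+1)f^\Delta+1=2^{O(\log^3L)}.$$

We apply Lemma 13 to the gates of the epoch, using names as values. A guess for $g$ specifies names for those inputs that belong to this epoch. There are at most $M^f$ guesses.

Each guess first has to learn its output name. Its helpers fetch the values of the named origins and of the previously evaluated inputs of $g$. All these indices lie in the block of $g$, and the helpers look up their relative heights there. After pooling, the guess applies the rule of $g$. If the guessed tuple is malformed, it outputs blank.

This preparation runs for all guesses in parallel and takes $O(\log L)$ layers. Lemma 13 then finds the true names in $\Delta$ layers. One further fetch turns each name into its index. An epoch therefore takes $\Delta+O(\log L)$ layers.

**Records and generation.** The *record* of a block consists of its net height change and the summary of its relative heights. After the last epoch, height lookups and pooling put each record in one position, using $O(\log L)$ layers.

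The word splits into fewer than $n/B$ blocks of level $J$, at most $rJ$ smaller blocks, and a tail of fewer than $2b$ letters. Position $n$ already knows the tail. In $O(\log L)$ further layers, pool the records of the smaller blocks there.

In its last layer, each generation step fetches one level-$J$ record or the state of position $n$. At most $\lceil n/B\rceil$ steps collect them all. The net changes convert relative heights to absolute ones. Together with $s_0=0$, Lemma 2 then gives the summary of $s$, and Lemma 1 gives the answer.

**Room and causality.** At most $J+1$ blocks end at a given position. Each has $L^{O(1)}$ gates, and each guess has $L^{O(1)}$ helpers. A window thus needs at most
$$L^{O(1)}\big(M^f+2^{O(r\log L)}\big)=2^{O(L/\log^2L)}\le b$$
positions.

Within a window, place the residue gates by increasing level, then the level-zero cells, then the other cells by increasing depth, and finally the records. Put helpers before the position they serve, and guesses before their home.

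Work for a block uses only its letters, its own earlier work, and the work of its sub-blocks. A sub-block either has an earlier window or comes earlier in the same window. Every access is therefore causal. Distinct roles occupy distinct positions, and the initial doubling and final pooling use separate layers. So one head suffices.

**Layers.** The total number of layers is at most
$$O(k_0+\Delta)+\left\lceil\frac{J+O(L/\log L)}{\Delta}\right\rceil\big(\Delta+O(\log L)\big)=J+O(L/\log L).$$
This is at most $L$ if $J=L-\lceil cL/\log L\rceil$ for a sufficiently large absolute constant $c$. For large $L$,
$$B\ge r^J\ge(r/2^{c+1})^L\ge(L/\log^8L)^L.$$
The second bound follows.

### E.3 Polynomial size

Use only as many heads and layers as are needed to make the relevant ceiling equal to one, and leave any others idle. We may then assume $H\le n$ in the first construction, and $L\log L=O(\log n)$ in the second.

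Call a string of $O(\log n)$ bits a *register*. Store a state as polynomially many registers, each in its own one-hot block. One register holds the position.

A standard layer of polynomial size can use any score that depends on one query register and one key register. It can copy the selected states to spare blocks. It can also compute each new register as an arbitrary function of a constant number of available registers, chosen according to the position. For this, use one hidden unit for each position and each tuple of register values.

Addresses, heights and names fit in registers. So does the triple of position, mark and value used as a key in Lemma 13. Fetching, searching and pooling therefore keep their layer counts. It remains to implement four local computations that involve many registers.

1. *Level-zero blocks.* Balanced addition trees give the relative heights in $O(k_0)$ layers. Merge summaries along a balanced binary tree, using Lemma 2 with two parts and carrying an index with each height. The merge at tree level $j$ and order $k$ reads a constant number of registers. It depends only on merges with smaller $j+k$. All merges therefore finish in $O(k_0)$ layers.
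2. *Height lookups.* Chinese remaindering and addition along binary trees take $O(\log L)$ layers. The product of the primes is at most $BL^{O(1)}$, so intermediate results fit in registers.
3. *Gate rules.* Compare all pairs of input heights, and add the results to obtain their ranks. Pack the ranks, tags and blank indicators into one register of $O(f\log L)=o(L)$ bits. This takes $O(\log L)$ layers, after which one table gives the output name.
4. *The final answer.* Generated tokens keep the records and letters they have read in separate registers. Apply the procedure in (1) to these pieces, one round per step. This takes $O(\log n)$ steps.

The first three items change only the constant $c$ in Appendix E.2. The fourth accounts for the additional steps, and it also completes the polynomial-size version of the first bound on Dyck words. ∎
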